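# Single-step constraint violation of penalty methods in online convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clipped-OGD algorithm of Yuan and Lamperski makes its Lagrange multiplier proportional to the current constraint violation. For a smooth constraint, its violation in a single step is known to be $O(T^{-1/6})$. We determine the exact worst-case order for $m$ Lipschitz constraints. At regret $O(\sqrt T)$ it is
$$\Theta\big(T^{-\frac{1+m\alpha}{4(m+1)}}\big),$$
where $\alpha\in(0,1)$ is a parameter that enters the known regret and cumulative bounds only through constants. This follows from matching upper and lower bounds for general multiplier rules. Over all convex penalties, the least single-step violation at stepsize $\eta$ is $(1+o(1))\sqrt{\eta\log(1/\eta)}$, and a Huber penalty attains it. A multiplier that is not monotone in the violation removes the logarithm.

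## 1 Introduction

Online convex optimization (OCO) models repeated decisions under changing costs, such as prediction from a data stream or the dispatch of power generators. In round $t$ the learner picks $x_t$ and then pays a convex loss $f_t(x_t)$. Its performance against a convex feasible set $S$ is measured by
$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in S}\sum_{t=1}^T f_t(x).$$
Projected gradient descent has regret $O(\sqrt T)$ [15], at the price of one projection onto $S$ per round.

When $S$ is given by inequalities $g_i(x)\le0$, the methods of [9, 6] replace the projection by a multiplier update and bound $\sum_t g_i(x_t)$. Yuan and Lamperski [12] instead compute the multiplier from the current violation alone. Their algorithm, Clipped-OGD, has regret $O(\sqrt T)$ and satisfies $\sum_t[g_i(x_t)]_+^2=O(\sqrt T)$. For one smooth constraint they also prove $[g(x_t)]_+=O(T^{-1/6})$ in every round.

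Later work improved the cumulative bounds [3, 11]. Single-step bounds of order $T^{-1/2}$ were obtained by other algorithms, assuming smoothness [7] or an error bound [5].

The constraints on which Clipped-OGD is run in [12] are not smooth. One is an $\ell_1$ ball, and the others are maxima of several functions. At a kink, the step that repairs one inequality can worsen another. We therefore ask: *how far can these repairs themselves drive the iterate out of the feasible set, and which penalty limits this best?* We answer in three cases.

**Convex Case:** Clipped-OGD has a free parameter $\alpha$, and we show that it sets the exponent of the single-step violation. For one constraint the worst case is $\Theta(T^{-(1+\alpha)/8})$. Thus the rate $T^{-1/6}$ holds uniformly over Lipschitz constraints exactly when $\alpha\ge1/3$. If the constraint is smooth, or $S$ contains a ball of fixed radius, the exact rate is $T^{-1/4}$.

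**Strongly Convex Case:** No single-step bound is given in [12] for its second algorithm. We show that the exact rate in round $t$ is $t^{-3/8}$ for one constraint, and we give the exponent for every $m$.

**General Penalty Case:** Both results come from an integral formula for the overshoot of a multiplier rule. It yields the best violation attainable by a convex penalty, including the leading constant. Under an error bound with constant $\kappa$, it also improves the guarantee $O(\kappa^2/\sqrt T)$ of [5] to $O(\kappa\log\kappa/\sqrt T)$.

## 2 Problem Formulation

As in [12], the iterates lie in a ball $\mathcal B\subset\mathbb R^d$ of radius $R$ whose center $0$ is feasible. All losses and constraints are convex, with subgradients of norm at most $G$ on $\mathcal B$. We rescale so that $R=G=1$. To undo this, replace $\eta$ by $\eta G/R$ and multiply violations by $GR$.

Clipped-OGD starts at $x_1=0$ and updates
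$$x_{t+1}=\Pi_{\mathcal B}\Big(x_t-\eta\,\partial f_t(x_t)-\frac1\sigma\sum_{i=1}^m[g_i(x_t)]_+\,\partial g_i(x_t)\Big),\qquad \sigma=\frac{m+1}{2(1-\alpha)}.\tag{1}$$

The $m$ constraints can be merged without changing this update. Let
$$g(x)=\Big(\frac1m\sum_{i=1}^m[g_i(x)]_+^2\Big)^{1/2}.$$
This function is convex and 1-Lipschitz on $\mathcal B$, and $g\le\max_i[g_i]_+\le\sqrt m\,g$. Where $g>0$, the vector $s=\sum_i[g_i]_+\partial g_i/(mg)$ is a subgradient of $g$ with norm at most 1. So the last term of (1) equals $\gamma\,g(x_t)s$, where
$$\gamma=\frac m\sigma=\frac{2m(1-\alpha)}{m+1}\in(0,2).\tag{2}$$
Conversely, $m$ copies of one constraint $g$ produce the term $\gamma[g(x_t)]_+\partial g(x_t)$.

We may therefore work with one constraint and put $S=\{x\in\mathcal B:g(x)\le0\}$. In [12] the whole set $\{g\le0\}$ lies in $\mathcal B$. Replacing $g$ by $\max\{g,\|x\|-1\}$ arranges this and changes no iterate.

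## 3 Algorithm

A *multiplier rule* is a function $\psi:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$. We give formulas for it only on $u>0$.

> **Algorithm 1: Online gradient descent with multiplier rule $\psi$**
>
> Set $x_1=0$. For $t=1,\dots,T$:
>
> 1. Play $x_t$. Observe $c_t\in\partial f_t(x_t)$, the value $g(x_t)$, and $s_t\in\partial g(x_t)$.
> 2. Set $h_t=\psi(g(x_t))$.
> 3. Set $x_{t+1}=\Pi_{\mathcal B}(x_t-\eta c_t-h_ts_t)$.

Algorithm 1 is gradient descent on $f_t$ plus a penalty on $g$ with derivative $\psi/\eta$. The penalty is convex exactly when $\psi$ is nondecreasing. Clipped-OGD is the rule $\psi(u)=\gamma u$.

Let $M_T(\psi,\eta,r)$ be the supremum of $\max_{t\le T}[g(x_t)]_+$ over all dimensions, losses, choices of subgradients, and constraints with $r\mathcal B\subseteq S$. The case $r=0$ assumes only that the starting point is feasible. Proofs are in the supplemental material.

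### 3.1 Convex Case

**Theorem 1.** *Fix $m\ge1$ and $\alpha\in(0,1)$, and define $\gamma$ by (2). Let $\eta$ be small enough, $T\ge3/\eta$ and $0\le r\le1/8$. Over instances with $r\mathcal B\subseteq S$, the worst case of $\max_{t\le T}\max_i[g_i(x_t)]_+$ under (1) is*
$$\Theta\Big(\sqrt\eta\,\max\{r,\sqrt\eta\}^{-\gamma/2}\Big),$$
*with constants depending only on $m$ and $\alpha$. For $\eta=\Theta(T^{-\beta})$ with $\beta\in(0,1)$, this is*
$$\Theta\big(T^{-\beta\frac{1+m\alpha}{2(m+1)}}\big)\ \text{ if } r=0,\qquad\qquad \Theta\big(T^{-\beta/2}\big)\ \text{ for fixed } r>0.$$

The choice $\beta=1/2$ gives regret $O(\sqrt T)$ and the rate in the abstract. With $m=1$ and $\alpha=1/2$, as in the experiments of [12], that rate is $T^{-3/16}$. The instances attaining it depend on $\eta$: their dimension is of order $1/\eta$ and their inner radius is of order $\sqrt\eta$.

The dependence on $\alpha$ is caused by the kinks. The next statement is the sharp form of Lemma 1 in [12].

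**Proposition 1.** *Let $m=1$, and restrict to constraints with an $L$-Lipschitz gradient, where $L>0$. If $\eta$ is small enough in terms of $L$ and $\alpha$, and $T\ge3/\eta$, then the worst single-step violation of (1) is $\Theta(\sqrt\eta)$.*

### 3.2 Strongly Convex Case

For $H$-strongly convex losses, the algorithm of [12] is (1) with $\eta$ replaced by $\eta_t=1/(H(t+1))$ and with $\sigma=m+1$. Its regret is $O(\log T)$.

**Theorem 2.** *In every round $\tau$, this algorithm satisfies*
$$\max_i[g_i(x_\tau)]_+=O\big(\tau^{-\frac{m+2}{4(m+1)}}\big),$$
*with a constant depending only on $m$ and $H$. If $H\le1/4$, then for every $\tau\ge4$ some instance attains this order.*

### 3.3 General Penalty Case

Call $\psi$ *regular* if it is nondecreasing and 2-Lipschitz.

**Theorem 3.** *Let $\psi$ be regular, $0<v\le1/8$ and $0\le r\le1/8$. Write $M=M_T(\psi,\eta,r)$.*

*(a) If $v\psi(v)\ge2\eta$, then either $M\le v$ or*
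$$\int_v^{M}\frac{du}{\psi(u)}\le\frac12\log\frac1{\max\{v,r\}}+14.$$

*(b) If $0<v\psi(v)\le\eta/4$ and $T\ge\lceil2/\eta\rceil+1/(64v^2)$, then $M\ge v$ and*
$$\int_v^{M}\frac{du}{\psi(u)}\ge\frac12\log\frac1{\max\{v,r\}}-2.$$

The theorem separates two effects. A linear constraint with slope about $v$ reaches the value $v$ within $\mathcal B$, and there it pushes back with strength about $v\psi(v)$. So the losses can hold the iterate at the level where $v\psi(v)\approx\eta$. The integral measures the further rise caused by the algorithm's own corrections.

A larger multiplier lowers the first effect and raises the second. The best balance can be computed exactly.

**Theorem 4.** *As $\eta\to0$ with $T\ge2\eta^{-1}\log(1/\eta)$,*
$$\inf_{\psi\ \mathrm{nondecreasing}}M_T(\psi,\eta,0)=(1+o(1))\sqrt{\eta\log(1/\eta)}.$$
*The Huber rule $\psi(u)=\min\{u,\,2\sqrt{\eta/\log(1/\eta)}\}$ attains this asymptotic value and has regret at most $\frac1{2\eta}+\eta T$.*

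The infimum includes discontinuous and rapidly growing rules, such as exact and exponential penalties. Clipped-OGD comes within a factor $\sqrt{e/2}+o(1)$ of it if $\alpha$ is tuned so that $\gamma=2/\log(1/\eta)$.

The multiplier in [12] maximizes $\lambda[g(x_t)]_+$ minus a quadratic in $\lambda$. Any other regularizer in place of the quadratic still gives a nondecreasing rule, so Theorem 4 applies to it. Giving up monotonicity removes the logarithm.

**Proposition 2.** *Let $U=36\sqrt\eta$ and $\psi(u)=\frac18[\min\{u,U-u\}]_+$. Then $g(x_t)<U$ for all $t$, and the regret is at most $\frac1{2\eta}+\eta T$.*

This rule weakens its correction as the violation approaches the limit $U$.

## 4 Relation with Previous Results

The closest single-step result for nonsmooth constraints is due to Hutchinson and Alizadeh [5], who use the same feedback as Algorithm 1. Their assumptions imply the error bound
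$$\operatorname{dist}(x,S)\le\kappa\,[g(x)]_+\qquad\text{for all }x\in\mathcal B.\tag{3}$$
From a feasible start, their Polyak feasibility steps have regret $O(1/\eta+\eta T)$. Their violation bound is $\eta/(1-\sqrt{1-\kappa^{-2}})$, which is of order $\eta\kappa^2$. Both Clipped-OGD and the Huber rule improve on this at the same order of regret.

**Proposition 3.** *Suppose (3) holds with $\kappa\ge4$.*

*(a) The rule $\psi(u)=\gamma u$, with $\gamma\in(0,2)$ fixed, gives $g(x_t)=O(\eta\kappa^{1+\gamma/2})$ for all $t$. This order is attained if $\kappa^2\le2\gamma/\eta$ and $T\ge3/\eta$.*

*(b) The rule $\psi(u)=\min\{u,2\eta\kappa\}$ gives $g(x_t)\le\eta\kappa(31+\log\kappa)$ for all $t$, with regret at most $\frac1{2\eta}+\eta T$.*

For smooth constraints, Kolev, Martius and Muehlebach [7] obtain violation $O(1/\sqrt t)$ by projecting onto linearized constraints. Proposition 1 shows that Clipped-OGD with $\beta=1/2$ does not reach that rate.

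Our results are also related to the last iterate of the subgradient method. For standard stepsizes it loses a logarithm [10, 4]. Zamani and Glineur [13] found the exact loss for a constant stepsize, and the coefficient $1/4$ in (5) below already appears there. In [14] they exhibit a polynomial loss for the Polyak stepsize. Kornowski and Shamir [8] show that predetermined anytime schedules lose $\sqrt{\log T}$. Attia et al. [1] prove an upper bound $T^{-1+\gamma/2}$ for stochastic gradient descent with normalized stepsize $\gamma$ on smooth interpolating problems. This has the same dependence on $\gamma$ as our squared violation, but they give no matching lower bound.

These works concern a fixed objective. In Algorithm 1 the step is a general function of the current value, and an adversary moves the iterate in every round. Our lower bounds adapt the triangular maximum of linear functions used in [4, 13]. Our upper bounds combine subgradient inequalities with weights, as [13] does. The new step is to choose the weights from the trajectory, by reflections run backward in time.

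## 5 A Worst-Case Example

All our nonsmooth lower bounds use one family of polyhedral constraints. Let $0<v\le a<b\le1/2$ and $N=\lfloor1/(4b^2)\rfloor$. With an orthonormal basis $e_0,\dots,e_N$, define for $1\le n\le N$
$$p_n=b\,e_0+\sqrt{\tfrac1{4N}-b^2}\;e_1+\sum_{j=n+1}^N\frac{e_j}{2\sqrt{j(j-1)}}-\sqrt{1-\tfrac1n}\;e_n,$$
and let
$$g(x)=v+\max\big\{\langle p_N,x-e_0\rangle,\dots,\langle p_1,x-e_0\rangle,\ a\langle e_0,x-e_0\rangle\big\}.\tag{4}$$
The subgradient returned is that of the first maximal piece in this list.

The losses first push the iterate up the shallow last piece until it reaches $e_0$. Then they vanish. The algorithm repairs $p_N,p_{N-1},\dots$ in turn, and each repair raises all the pieces $p_k$ still to come. The resulting levels are
$$v_N=v,\qquad v_{n-1}=v_n+\frac{\psi(v_n)}{4n}\quad(2\le n\le N).\tag{5}$$

**Lemma 1.** *The constraint (4) is 1-Lipschitz and satisfies (3) with $\kappa=1/a$. Its feasible set contains $\min\{1-v/a,\,b-v\}\mathcal B$. Let $\psi$ be nondecreasing, and let $K$ be a positive integer with*
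$$1/K+a\,\psi(v-a/K)\le\eta.\tag{6}$$
*Then there are linear losses for which $g(x_{K+1})=v$. If also $\psi(v)>0$, the following hold.*

*(a) If $\psi(v_n)\le2\max\{v_n,b\}$ for $2\le n\le N$, then $g(x_{K+N})=v_1$.*

*(b) Otherwise, $M_{K+N}(\psi,\eta,0)\ge b/\sqrt2$.*

*(c) If $\psi$ is regular, then (a) applies and $\int_v^{v_1}du/\psi(u)\ge\frac14\log\frac1{8b^2}$.*

## 6 Conclusion

We found the exact order of the single-step violation for both algorithms of [12], and the best violation that any convex penalty can achieve. The losses alone account for a violation of order $\sqrt\eta$ under Clipped-OGD. The remaining factor is produced by its own corrections. Our bounds are worst cases over the dimension. Their sharp form in a given dimension, studied in [2] for the constant-step subgradient method, is left open.

---

# Supplemental Materials

We prove the general bounds first and then specialize them. Throughout we use
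$$|g(x_{t+1})-g(x_t)|\le\|x_{t+1}-x_t\|\le\eta+h_t.$$

## A Proof of Lemma 1

Since $\frac1{4N}+\sum_{j=n+1}^N\frac1{4j(j-1)}=\frac1{4n}$, we have
$$\|p_n\|^2=1-\frac3{4n},\qquad \langle p_k,p_n\rangle=\frac1{4n}-\frac1{2n}=-\frac1{4n}\quad(k<n).\tag{7}$$
So $g$ is 1-Lipschitz. The inner ball follows from $g(x)\le v+\max\{\|x\|-b,\ a\|x\|-a\}$.

Moving along $-e_0$ lowers every piece at rate at least $a$. Hence $x$ is within distance $[g(x)]_+/a$ of $\{g\le0\}$. That set contains $0$, so projection onto it maps $\mathcal B$ into $\mathcal B$. This proves (3).

**Phase 1.** At $\zeta e_0$ with $0\le\zeta\le1-1/K$, the last piece is the only maximal one, and $g\le v-a/K$. For $t\le K$ choose the linear loss with
$$\eta c_t=-(1/K+ah_t)e_0.$$
By induction and (6), $\|c_t\|\le1$ and $x_{t+1}=(t/K)e_0$. Thus $x_{K+1}=e_0$, where $g=v$.

**Phase 2.** From now on let $f_t=0$. Define $y_n=e_0-\sum_{j>n}\psi(v_j)p_j$. By (7), for $k\le n$,
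$$\langle p_k,y_n-e_0\rangle=\sum_{j>n}\frac{\psi(v_j)}{4j}=v_n-v.$$
For $k>n$ the inner product is strictly smaller, because the term $j=k$ becomes negative and no other term increases. Also $\langle e_0,y_n-e_0\rangle\le0$. Therefore $g(y_n)=v_n$, the subgradient returned at $y_n$ is $p_n$, and the step before projection leads to $y_{n-1}$.

Moreover $\langle p_n,y_n\rangle=v_n-v+b\ge\max\{v_n,b\}$, so
$$\|y_{n-1}\|^2\le\|y_n\|^2-\psi(v_n)\big(2\max\{v_n,b\}-\psi(v_n)\big).$$
Under the hypothesis of (a), the projection is thus inactive and $x_{K+N}=y_1$.

For (b), take the largest $n\ge2$ at which the hypothesis fails, so that $h=\psi(v_n)>2b$. Replace $g$ by $\max\{g,\langle e_n,x\rangle\}$. The new piece vanishes at all iterates up to $y_n$, so these iterates and the step from $y_n$ are unchanged. At the next iterate the new piece is at least
$$\frac{h\sqrt{1-1/n}}{1+h}\ge\frac{2b}{\sqrt2\,(1+2b)}\ge\frac b{\sqrt2}.$$

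For (c), a regular rule has $\psi(u)\le2u$, so (a) applies. It also has $\psi(v_n+z)\le\psi(v_n)+2z$, which gives
$$\int_{v_n}^{v_{n-1}}\frac{du}{\psi(u)}\ge\frac12\log\Big(1+\frac1{2n}\Big)\ge\frac14\log\frac{n+1}n.$$
The sum over $2\le n\le N$ is at least $\frac14\log\frac{N+1}2\ge\frac14\log\frac1{8b^2}$. ∎

## B Proof of Theorem 3

The upper bounds rest on the following lemma, in which $1/0=\infty$.

**Lemma 2.** *Let $\psi$ be regular, $r\mathcal B\subseteq S$, and $\operatorname{dist}(x_t,S)\le D$ for all $t$. Let $\delta\in(0,1)$ and $0<v\le D$ satisfy $\eta D\le(1-\delta)v\psi(v)$. Whenever $g(x_\tau)>v$,*
$$\int_v^{g(x_\tau)}\frac{du}{\psi(u)}\le\frac12\log Q+\frac7\delta,\qquad Q=\min\Big\{\frac Dv,\frac1r\Big\}.$$

*Proof.* Put $\theta=(1-\delta)v/D<1$, so that $\eta\le\theta\psi(v)$. Put $\bar v=v+2\psi(v)$. Then
$$g(x_{t+1})>\bar v\quad\Longrightarrow\quad g(x_t)>v.\tag{8}$$
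The function $\Phi(u)=\int_v^u dz/\psi(z)$ is increasing and concave on $\{\psi>0\}$, and $\Phi(\bar v)\le2$. Since $Q\ge1$, we may assume $g(x_\tau)>\bar v$.

Let $\ell_t(x)=g(x_t)+\langle s_t,x-x_t\rangle$, so $\ell_t\le g$. We choose weights $w_\tau=1,w_{\tau-1},w_{\tau-2},\dots\ge0$ backward in time, and write
$$F_t=\sum_{k=t}^\tau w_k\ell_k,\qquad q_t=\nabla F_t,\qquad W_t=\sum_{k=t}^\tau w_k,\qquad u_t=\frac{F_t(x_t)}{W_t}.$$
Then $F_t\le0$ on $S$, and $u_t\le g(x_t)$ with equality at $t=\tau$.

While $u_{t+1}>\bar v$, (8) gives $g(x_t)>v$. Hence $h_t\ge\psi(v)$, and $s_t\ne0$ because $g(0)\le0$. We then set
$$w_t=\frac{2\,\big[\theta\|q_{t+1}\|-\langle q_{t+1},s_t\rangle\big]_+}{\|s_t\|^2}.\tag{9}$$
For $\theta=0$, this would reflect $q_{t+1}$ in the hyperplane $s_t^\perp$ whenever the two vectors form an obtuse angle. We stop at the first index $t_0$ reached with $u_{t_0}\le\bar v$. Such an index exists since $g(x_1)\le0$.

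**Step 1: the slope grows slowly.** By (9), $\|q_t\|^2=\|q_{t+1}\|^2+2\theta w_t\|q_{t+1}\|$. Therefore
$$\|q_t\|\le\|q_{t+1}\|+\theta w_t,\qquad\text{and so}\qquad\|q_t\|\le1+\theta W_t.\tag{10}$$

**Step 2: the level falls slowly.** Let $t_0\le t<\tau$ and $y=x_t-\eta c_t-h_ts_t$. We have $F_{t+1}(0)\le0<F_{t+1}(x_{t+1})$, and $x_{t+1}$ lies on the segment from $0$ to $y$. Hence $F_{t+1}(y)\ge F_{t+1}(x_{t+1})$, and
$$F_{t+1}(x_t)\ge F_{t+1}(x_{t+1})+h_t\langle q_{t+1},s_t\rangle-\eta\|q_{t+1}\|.$$
By (9), $\langle q_{t+1},s_t\rangle\ge\theta\|q_{t+1}\|-\frac12w_t\|s_t\|^2$. Adding $w_t\ell_t(x_t)$ to both sides gives
$$F_t(x_t)\ge F_{t+1}(x_{t+1})+(\theta h_t-\eta)\|q_{t+1}\|+w_t\Big(g(x_t)-\tfrac12\|s_t\|^2\psi(g(x_t))\Big).\tag{11}$$

The middle term is nonnegative. By regularity, $u\mapsto u-\frac12\|s_t\|^2\psi(u)$ is nonnegative and nondecreasing on $[0,\infty)$. So $u_t>0$, and we may replace $g(x_t)$ by $u_t$ in the last term. Rearranging,
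$$u_{t+1}-u_t\le\frac{w_t\|s_t\|^2}{2W_{t+1}}\,\psi(u_t).$$
Here $\psi(u_t)>0$, since otherwise $u_t\ge u_{t+1}>v$, contradicting $\psi(v)>0$.

Define $Z_t=1+\sum_{k=t}^{\tau-1}w_k\|s_k\|\le W_t$. Concavity of $\Phi$ now yields
$$\Phi(u_{t+1})-\Phi(u_t)\le\frac{z_t}2,\qquad z_t=\frac{w_t\|s_t\|^2}{Z_{t+1}}.\tag{12}$$

**Step 3: the total weight is bounded.** Let $t>t_0$. Since $F_t\le0$ on $S$,
$$vW_t\le F_t(x_t)\le D\|q_t\|.$$
With (10) this gives $\|q_t\|\le1+(1-\delta)\|q_t\|$. Thus $\|q_t\|\le1/\delta$ and $Z_t\le W_t\le D/(\delta v)$.

Each $\ell_k$ is nonpositive on $r\mathcal B$, so $\ell_k(0)\le-r\|s_k\|$. Since $F_t(x_t)>0$ and $\|x_t\|\le1$,
$$r(Z_t-1)\le-F_t(0)\le\|q_t\|\le1/\delta.$$
The two estimates together give $Z_t\le2Q/\delta$.

**Step 4: summation.** For $t_0\le t<\tau$, (9) and Step 3 give $z_t\le4/(\delta Z_{t+1})$. Also $1+z_t\le Z_t/Z_{t+1}$. Using $z\le\log(1+z)+z\big(1-\frac1{1+z}\big)$ for $z\ge0$, we obtain
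$$z_t\le\log\frac{Z_t}{Z_{t+1}}+\frac4\delta\Big(\frac1{Z_{t+1}}-\frac1{Z_t}\Big).$$
Sum this over $t_0<t<\tau$, and add $z_{t_0}\le4/\delta$. By (12),
$$\Phi(g(x_\tau))\le\Phi(\bar v)+\frac12\log\frac{2Q}\delta+\frac4\delta\le\frac12\log Q+\frac7\delta.\qquad∎$$

*Proof of Theorem 3.* Part (a) is Lemma 2 with $D=1$ and $\delta=1/2$.

For (b), apply Lemma 1 with $a=2v$, $b=4\max\{v,r\}$ and $K=\lceil2/\eta\rceil$. Condition (6) holds because $a\psi(v)\le\eta/2$. The feasible set contains $r\mathcal B$, and $K+N\le T$. Finally,
$$\frac14\log\frac1{8b^2}=\frac12\log\frac1{\max\{v,r\}}-\frac14\log128,$$
and $\frac14\log128<2$. ∎

## C Proof of Theorem 1

By Section 2 it suffices to treat $\psi(u)=\gamma u$. This rule is regular, and $\int_v^M du/\psi(u)=\gamma^{-1}\log(M/v)$. Theorem 3 gives
$$M\le e^{14\gamma}\,v\max\{v,r\}^{-\gamma/2}\quad\text{for }v=\sqrt{2\eta/\gamma},$$
$$M\ge e^{-2\gamma}\,v\max\{v,r\}^{-\gamma/2}\quad\text{for }v=\sqrt{\eta/(4\gamma)}.$$
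The lower bound needs $T\ge\lceil2/\eta\rceil+\gamma/(16\eta)$, which follows from $T\ge3/\eta$ when $\eta$ is small. The exponent for $r=0$ comes from $\frac12-\frac\gamma4=\frac{1+m\alpha}{2(m+1)}$. ∎

## D Proof of Theorem 2

Here $\psi(u)=\gamma u$ with $\gamma=m/(m+1)<1$, and $\frac12-\frac\gamma4=\frac{m+2}{4(m+1)}$.

**Upper bound.** Let $v=C/\sqrt\tau$ and $\omega=\gamma v^2/8$. Choose $C=C(m,H)$ so that $\omega\ge4/\tau$ and $\omega\ge\eta_t$ for all $t\ge\tau/2$. We show that $g(x_\tau)=O(v^{1-\gamma/2})$. This is trivial if $v>1$, so assume $v\le1$. Then $\tau\ge32$.

Run the construction of Lemma 2 with $D=1$, $r=0$ and $\delta=3/4$. Then $\theta=v/4$ and $\theta\psi(v)=2\omega$. That proof uses the stepsize only through $\eta_t\le\theta\psi(v)$, at the indices that the construction visits. So it suffices to show that the construction stops at some $t_0\ge\tau/2$.

At a visited index $t$ with $\tau/2\le t<\tau$, we have $\theta h_t-\eta_t\ge\omega$ and $g(x_t)-\frac12h_t\ge v/2=2\theta$. Thus (11) gives
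$$F_t(x_t)\ge F_{t+1}(x_{t+1})+\omega\|q_{t+1}\|+2\theta w_t.$$
By (10) and backward induction,
$$F_t(x_t)\ge\min\{2,(\tau-t)\omega\}\,\|q_t\|.$$
On the other hand, $0<F_t(x_t)\le\|q_t\|$, because $F_t(0)\le0$. Hence $(\tau-t)\omega\le1$, so $t\ge3\tau/4$. The interval $[\tau/2,3\tau/4)$ contains an integer, and the construction must stop before reaching it.

**Lower bound.** Apply Lemma 1 with
$$\eta=2/\tau,\qquad v=a=\frac1{2\sqrt\tau},\qquad b=\frac1{\sqrt\tau},\qquad K=\tau-\lfloor\tau/4\rfloor.$$
Condition (6) holds since $\frac4{3\tau}+\frac1{4\tau}\le\frac2\tau$, and $K+N=\tau$. By part (c), the resulting trajectory has $g(x_\tau)\ge v(\tau/8)^{\gamma/4}$.

For $t<\tau$, replace its linear losses by
$$f_t(x)=\frac\eta{\eta_t}\langle c_t,x\rangle+\frac H2\|x-x_t\|^2.$$
These are $H$-strongly convex, with gradients of norm at most $2H+2H\le1$ on $\mathcal B$. With stepsizes $\eta_t$ they produce the same trajectory. ∎

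## E Proof of Theorem 4

**Regret.** Suppose $\psi(u)\le u$ for $u>0$. For $x^*\in S$,
$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\eta\big(f_t(x_t)-f_t(x^*)\big)-2h_tg(x_t)+2h_t^2+2\eta^2.$$
Since $h_t^2\le h_tg(x_t)$, summing gives
$$\mathrm{Regret}_T\le\frac1{2\eta}+\eta T.\tag{13}$$

In the rest of the proof, $\Lambda=\log(1/\eta)$ and $\mu=\sqrt{\eta\Lambda}$.

**Upper bound.** Let $h=2\sqrt{\eta/\Lambda}$, $\delta=\Lambda^{-1/2}$ and $v=\eta/((1-\delta)h)$. For small $\eta$ we have $\max\{h,\sqrt\eta\}\le v\le1$. Lemma 2 with $D=1$ gives
$$g(x_t)\le v+h\big(\Lambda/4+7\sqrt\Lambda\big)=(1+o(1))\mu.$$
For the rule $\psi(u)=2u/\Lambda$, take $v^2=\eta\Lambda/(2(1-\delta))$ instead. The same lemma gives $g(x_t)\le ve^{1/2+o(1)}$, which proves the remark after Theorem 4.

**Lower bound.** Let $\psi$ be any nondecreasing rule. Put $K=\lceil\Lambda/\eta\rceil$ and $b=2\mu$. For small $\eta$ we have $b\le1/2$ and $K+N\le T$. Call $v>0$ *admissible* if
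$$v\,\psi\big((1-1/K)v\big)\le\eta-1/K.$$
This is (6) with $a=v$. The admissible values form a nonempty interval with left endpoint $0$. If $\mu$ is admissible, Lemma 1 gives violation $\mu$ and we are done.

Otherwise, choose an admissible $v<\mu$ such that $v/(1-1/K)$ is not admissible. Then
$$v\psi(v)>(1-1/K)(\eta-1/K)=(1-o(1))\eta.$$
Apply Lemma 1 with $a=v$. In case (b) the violation exceeds $\mu$. In case (a), monotonicity of $\psi$ and the arithmetic-geometric mean inequality give
$$v_1\ge v+\frac{\psi(v)}4\log\frac{N+1}2\ge\sqrt{v\psi(v)\log\frac{N+1}2}\ge(1-o(1))\mu,$$
because $N+1\ge1/(16\eta\Lambda)$. None of the error terms depends on $\psi$. ∎

## F Proof of the Propositions

The regret claims all follow from (13).

**Proof of Proposition 1.** Here $\gamma=1-\alpha<1$. Let $v=2\sqrt{\eta/\gamma}$, and take $\eta$ so small that $\eta\le v$ and $4Lv\le1$. We show by induction that $g(x_t)\le3v$.

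If $g(x_t)\le v$, then $g(x_{t+1})\le2v+\eta\le3v$.

Suppose $v<g(x_t)\le3v$. Since $g(0)\le0$, we have $\|s_t\|\ge\langle s_t,x_t\rangle\ge g(x_t)$, and so $h_t\|s_t\|\ge4\eta$. For $y=x_t-\eta c_t-h_ts_t$, smoothness gives
$$g(y)\le g(x_t)-h_t\|s_t\|^2+\eta\|s_t\|+\frac L2\big(h_t\|s_t\|+\eta\big)^2\le g(x_t)-h_t\|s_t\|^2\big(\tfrac34-Lh_t\big).$$
As $Lh_t\le3/4$, we get $g(y)\le g(x_t)$. The point $x_{t+1}$ lies between $0$ and $y$, so $g(x_{t+1})\le[g(y)]_+\le3v$.

For the lower bound take $d=1$, $f_t(x)=-x$ and $g(x)=\sqrt\eta\,(4x^2-1)/9$. On $[0,1]$ the correction $\gamma[g]_+g'$ is at most $8\eta/27<\eta/2$. So the iterate reaches $1$ within $\lceil2/\eta\rceil$ steps, and $g(1)=\sqrt\eta/3$. ∎

**Proof of Proposition 2.** We may assume $U\le1$, since $g\le1$ on $\mathcal B$. For $0<z\le U$ define
$$S_z=\{x\in\mathcal B:g(x)\le U-z\},\qquad P(x)=\int_0^U z^{-5}\operatorname{dist}(x,S_z)^2\,dz.$$
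Each $S_z$ contains $0$. We show by induction that $g(x_t)<U$ and $P(x_t)\le9/U^4$. Both hold at $t=1$. Assume they hold at $t$, and write $a=U-g(x_t)>0$. Note that $h_t\le a/8$ and $\eta\sqrt{P(x_t)}\le1/432$.

**Case 1: $a\ge U/2$.** Here $\eta\le U/1296$, so $h_t+\eta\le a/7$. Hence $x_{t+1}\in S_z$ for all $z\le3U/7$. In particular $g(x_{t+1})<U$, and
$$P(x_{t+1})\le\int_{3U/7}^\infty z^{-5}\,dz\le\frac9{U^4}.$$

**Case 2: $a<U/2$.** Now $h_t=a/8$. Write $d_z=\operatorname{dist}(x_t,S_z)$. Since $d_z\ge z-a$,
$$P(x_t)\ge\int_a^{2a}z^{-5}(z-a)^2\,dz=\frac5{192a^2}>\frac1{49a^2}.$$
So $\eta\le7a/432<a/56$, and again $h_t+\eta\le a/7$. In particular $g(x_{t+1})<U$.

For $z\le6a/7$ we have $x_{t+1}\in S_z$. For $6a/7<z\le a$ we have $x_t\in S_z$, so $\operatorname{dist}(x_{t+1},S_z)\le a/7$. For $z>a$, the point $p=\Pi_{S_z}(x_t)$ satisfies $\langle s_t,x_t-p\rangle\ge z-a$, so
$$\operatorname{dist}(x_{t+1},S_z)^2\le d_z^2-2h_t(z-a)+2\eta d_z+(a/7)^2.$$
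We integrate these bounds against $z^{-5}$. Direct integration over $[a,2a]$ and the Cauchy–Schwarz inequality give, respectively,
$$\int_a^U z^{-5}(z-a)\,dz\ge\frac{11}{192a^3},\qquad \int_a^U z^{-5}d_z\,dz\le\frac{\sqrt{P(x_t)}}{2a^2}.$$
Also $(a/7)^2\int_{6a/7}^\infty z^{-5}dz=49/(5184a^2)$. Therefore
$$P(x_{t+1})-P(x_t)\le\frac1{a^2}\Big(-\frac{11}{768}+\frac1{432}+\frac{49}{5184}\Big)<0.\qquad∎$$

**Proof of Proposition 3.** Let $d_t=\operatorname{dist}(x_t,S)$. If $d_t=0$, then $d_{t+1}\le\eta$. Otherwise, comparison with $\Pi_S(x_t)$ gives
$$d_{t+1}\le\sqrt{d_t^2-h_t(2g(x_t)-h_t)}+\eta\le d_t+\eta-\frac{h_t(2g(x_t)-h_t)}{2d_t}.\tag{14}$$

(a) By (3) and (14), $d_{t+1}\le\big(1-\frac{\gamma(2-\gamma)}{2\kappa^2}\big)d_t+\eta$. Hence
$$d_t\le D:=\frac{2\eta\kappa^2}{\gamma(2-\gamma)}\qquad\text{for all }t.$$
Apply Lemma 2 with $\delta=1/2$ and $v=\sqrt{2\eta D/\gamma}$. Then $v=\Theta(\eta\kappa)$ and $D/v=\kappa/\sqrt{2-\gamma}\ge1$. Thus
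$$g(x_t)\le e^{14\gamma}v(D/v)^{\gamma/2}=O(\eta\kappa^{1+\gamma/2}).$$

For tightness, use Lemma 1(c) with $a=1/\kappa$, $b=2/\kappa$, $v=\eta\kappa/(2\gamma)$ and $K=\lceil2/\eta\rceil$. Condition (6) holds since $a\psi(v)=\eta/2$. The assumption $16\le\kappa^2\le2\gamma/\eta$ gives $v\le a$ and $K+N\le3/\eta$. The violation reached is at least $v(\kappa^2/32)^{\gamma/4}$.

(b) By (3) and (14), $d_{t+1}\le d_t+\eta-h_t/(2\kappa)$. If $d_t\ge2\eta\kappa^2$, then $h_t=2\eta\kappa$ and so $d_{t+1}\le d_t$. Hence $d_t\le D:=3\eta\kappa^2$ for all $t$. Lemma 2 with $\delta=1/2$ and $v=3\eta\kappa$ gives
$$g(x_t)\le3\eta\kappa+2\eta\kappa\big(\tfrac12\log\kappa+14\big)=\eta\kappa(31+\log\kappa).\qquad∎$$
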